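# List learning under attribute noise is possible exactly for juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the attributes of the training examples are flipped independently at unknown and unequal rates, no amount of data need determine a classifier that is accurate on clean test points. Cheraghchi et al. (2021) therefore proposed to output a list of classifiers. They asked whether sparse threshold functions can be learned in this sense and, more generally, which classes can. We answer these questions for all classes that are closed under renaming variables: lists of size independent of the dimension exist if and only if the number $k$ of relevant variables is bounded. Our algorithm makes no assumption on the distribution and competes with the best $k$-junta for arbitrary labels. Its list size is doubly exponential in $k$, which we prove to be necessary for that guarantee. We also show that threshold functions of logarithmically many variables require lists of superpolynomial size, and that under correlated noise only constant functions are list-learnable.

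## 1 INTRODUCTION

Training data is often recorded less carefully than the data on which a model is later used. The attribute noise model of Shackelford and Volper (1988) describes this situation. The learner sees correct labels and randomly flipped attributes, and it is evaluated on uncorrupted points. If each attribute has its own unknown flip rate, a recording error cannot be told apart from true variation in the data. As a result, even a label that equals one of the attributes cannot be learned (Goldman and Sloan, 1995).

Cheraghchi et al. (2021) suggested a way around this barrier. The learner may return a short *list* of hypotheses, provided that one of them is accurate. They gave such a learner for sparse conjunctions when the clean attributes are pairwise independent, and they proved exponential lower bounds for parities and majorities. They left open whether sparse threshold functions are list-learnable, which conditions characterize list-learnability, and what happens if the noise is not independent across attributes (their Questions 2, 3 and 4).

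Our main contribution is a list learner for *all* functions of $k$ out of $n$ attributes, called $k$-juntas, under *every* distribution. The size of its list does not depend on $n$. For sparse threshold functions it runs in time nearly linear in $n$. Conversely, we show that every function with $k$ relevant variables forces lists of size $2^{k/4}$ when the positions of these variables are unknown. Together, the two results characterize list-learnability for classes that are closed under renaming variables.

We also study the limits of the positive result. Polynomial-size lists do not exist for majorities of $\log n$ variables. For arbitrary labels, the doubly exponential dependence of our list size on $k$ is unavoidable. Finally, the independence of the flips cannot be dropped for any nonconstant function.

## 2 LIST LEARNING UNDER ATTRIBUTE NOISE

Let $X\in\{-1,+1\}^n$ and $Y\in\{-1,+1\}$ have an arbitrary joint distribution. The learner receives independent copies of $(\widetilde X,Y)$, where $\widetilde X_i=X_i\xi_i$. The signs $\xi_1,\dots,\xi_n$ are independent of each other and of $(X,Y)$. Their distributions are unknown, except that $\Pr[\xi_i=-1]\le\nu$ for a given $\nu\in(0,1/2)$. We write
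$$\rho=1-2\nu,\qquad \rho_i=\mathbb E[\xi_i]\in[\rho,1].$$

An *instance* consists of the laws of $(X,Y)$ and of $\xi$. It produces an *observed distribution*, namely the law of $(\widetilde X,Y)$. A hypothesis is any function $h:\{-1,+1\}^n\to\{-1,+1\}$, and its error refers to clean points:
$$\operatorname{Error}(h)=\Pr[h(X)\ne Y].$$

Let $\mathcal F$ be a family of Boolean functions of arbitrary arities, each of which depends on all of its arguments. An instance is *realizable* if $Y=f(X_{i_1},\dots,X_{i_k})$ for some $f\in\mathcal F$ and distinct indices $i_1,\dots,i_k$. Thus the class of targets is closed under renaming variables. This excludes degenerate cases such as a single known target, which needs no learning however complex it is.

Let $\ell_{\mathcal F}(n,\nu,\varepsilon)$ be the smallest $\ell$ with the following property. For every observed distribution there are $\ell$ hypotheses such that, in each realizable instance producing this distribution, one of them has error at most $\varepsilon$. Following Cheraghchi et al., we call $\mathcal F$ *list-learnable* if $\ell_{\mathcal F}(n,\nu,\varepsilon)$ is bounded in $n$ for all $\nu$ and $\varepsilon>0$.

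## 3 ANALYSIS OF THE LIST SIZE

We first state the upper bound and then turn to its converses. All proofs are in Appendix A.

### 3.1 Lists of Size Independent of the Dimension

A *$(k,d,W)$-polynomial* is a multilinear polynomial that involves at most $k$ variables, has degree at most $d$, and has coefficients whose absolute values sum to at most $W$.

**Theorem 1 (Upper bound).** *Let $1\le d\le k$, $W\ge1$ and $\varepsilon,\delta\in(0,1)$. Put*
$$M=\frac{W}{\varepsilon\rho^d},\qquad \ell=(2kM)^{CkM^2},$$
*where $C$ is an absolute constant. There is an algorithm that uses at most $\ell\log(2n/\delta)$ noisy examples and $\ell\, n^d\log(2n/\delta)$ arithmetic operations, and outputs at most $\ell$ hypotheses. With probability at least $1-\delta$, the following holds for every instance producing the observed distribution and every $(k,d,W)$-polynomial $P$:*

*(a) if $P$ takes values in $\{-1,+1\}$, some listed $h$ has $\operatorname{Error}(h)\le\operatorname{Error}(P)+\varepsilon$;*

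*(b) if $Y\cdot P(X)\ge1$ almost surely, some listed $h$ has $\operatorname{Error}(h)\le\varepsilon$.*

By Parseval's identity, every $k$-junta is a $(k,k,2^{k/2})$-polynomial. Part (a) therefore competes with the best $k$-junta, whatever the labels are. For fixed $\nu$ and $\varepsilon$, the list has size $2^{2^{O(k)}}$.

Part (b) gives a faster algorithm for threshold functions. Every threshold function $f$ of $k$ variables satisfies $f\cdot P\ge1$ for an affine $P$ with $W=2^{O(k\log k)}$ (Muroga et al., 1961). We may thus take $d=1$, and the running time is $O(n\log n)$ for fixed $k,\nu,\varepsilon,\delta$. For majorities and conjunctions, $W=O(k)$ suffices and the list has size $2^{O(k^3\log k)}$.

By Hoeffding's inequality, $O(\varepsilon^{-2}\log(\ell/\delta))$ clean examples select a hypothesis within $\varepsilon$ of the best one in the list. Given enough noisy data, the number of examples that have to be recorded correctly is therefore independent of $n$.

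### 3.2 Necessity of Few Relevant Variables

**Theorem 2 (Every relevant variable counts).** *If $\mathcal F$ contains a function of arity $k\ge1$, then $\ell_{\mathcal F}(n,\nu,\varepsilon)\ge2^{k/4}$ for all $n\ge2k$ and $\varepsilon\le\nu/10$.*

Theorems 1 and 2 immediately give the characterization.

**Corollary 1 (Characterization).** *A family $\mathcal F$ is list-learnable if and only if the arities of its members are bounded.*

A bound of $2^{\Omega(k)}$ still allows lists of polynomial size for $k=O(\log n)$, a possibility that Cheraghchi et al. point out. The next theorem excludes it. Recall that the *sensitivity* of $f$ is the maximum, over all inputs, of the number of single-bit flips that change the value of $f$.

**Theorem 3 (Superexponential lists).** *Suppose that $\mathcal F$ contains a function of arity $k$ and sensitivity $s$, and that $L=\lfloor\log s/\log(1/\nu)\rfloor\ge256$. Then $\ell_{\mathcal F}(n,\nu,\varepsilon)\ge L^{s/2}$ for all $n\ge kL$ and $\varepsilon<\nu^3/2^{13}$.*

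The majority of $k$ bits has sensitivity at least $k/2$. Hence, for fixed $\nu$ and small fixed $\varepsilon$, threshold functions of $\log n$ variables require lists of size $n^{\Omega(\log\log\log n)}$.

### 3.3 Limits of Theorem 1

The guarantee of Theorem 1(a) cannot be achieved with substantially shorter lists.

**Theorem 4 (Doubly exponential lists for arbitrary labels).** *Let $g$ be the smallest integer with $\rho^g\le1/2$, and assume $s=\lfloor k/(18g)\rfloor\ge12$. For all sufficiently large $n$ there is an observed distribution with the following property. For every list of at most $\exp(2^s/5000)$ hypotheses, there is an instance producing this distribution in which some $k$-junta has error $3/8$, while every listed hypothesis has error greater than $2/5$.*

We speak of *correlated noise* if $\xi$ is independent of $(X,Y)$ and $\Pr[\xi_i=-1]\le\nu$ for all $i$, but the coordinates of $\xi$ may depend on each other.

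**Theorem 5 (Correlated noise).** *If $\mathcal F$ contains a function of arity $k\ge1$, then under correlated noise $\ell_{\mathcal F}(n,\nu,\varepsilon)\ge(n-k+1)/4$ for all $\varepsilon\le\nu/4$. In particular, only families of constant functions are list-learnable under correlated noise.*

### 3.4 Intuition behind Theorems 1 and 4

Suppose that all observed attributes are independent noisy copies of $Y$. Any one of them could be the true target, so a list of single attributes would need $n$ entries. But a majority vote is accurate under each of these explanations. Many disjoint explanations of the label make the label predictable without finding the true one.

Our algorithm uses this by greedily collecting a bounded set $R$ of noisy attributes that help to predict $Y$. Suppose that $R$ misses all relevant attributes. Then their noise is independent of the current predictor. It can shrink their correlation with the residual, but it cannot erase it. So the greedy step makes progress until the prediction is good. If $R$ does contain a relevant attribute, we guess this attribute and its noise rate and start again. This happens at most $k$ times.

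The predictor may end up using attributes that are irrelevant to the target. To apply it to clean points, we must guess their noise rates too. This is the doubly exponential step. Theorem 4 shows that, for arbitrary labels, these rates can carry $2^{\Omega(k)}$ bits of information that are needed for prediction.

## 4 RELATED WORK

**Attribute Noise.** Shackelford and Volper (1988) learn $k$-DNF when all attributes share a known noise rate, and Decatur and Gennaro (1995) allow unequal rates that are known approximately. Like these works, we invert the noise on small sets of attributes. Goldman and Sloan (1995) learn conjunctions under a common unknown rate and prove the impossibility result for unequal rates. Bshouty et al. (2003) study the uniform distribution.

**List Learning.** The closest work is that of Cheraghchi et al. (2021). Their algorithm is specific to conjunctions and assumes pairwise independent attributes, though in that case its dependence on $k$ is better than ours. Their lower bounds are singly exponential. They cover noise-sensitive symmetric functions, and conjunctions with $\varepsilon<1/(8k)$. We take from them the device of hiding a variable among noisy copies of itself. We analyze it differently, which yields bounds for every function at constant accuracy.

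**Techniques.** The progress argument in Lemma 2 is a variant of the energy increment used in agnostic boosting and in regularity lemmas (Kalai and Kanade, 2009; Trevisan et al., 2009; Feldman, 2010). The branching follows the bounded search trees for hitting set (Downey and Fellows, 1999). The entropy identity in the proof of Theorem 2 is the area theorem of coding theory (Ashikhmin et al., 2004). The third step in the proof of Theorem 4 is the usual argument for random access codes (Nayak, 1999).

## 5 DISCUSSION

We showed that, for classes closed under renaming variables, list-learnability under independent attribute noise is decided by the number of relevant variables alone. The form of the target function affects only the size of the list and the time needed to find it.

One quantitative question remains. The instances of Theorem 4 are not realizable. For realizable $k$-juntas and small fixed $\varepsilon$, our bounds place the worst-case list size between $(\log k)^{\Omega(k)}$ and $2^{2^{O(k)}}$, and we do not know its true growth. We also do not characterize classes that are not closed under renaming variables.

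## A APPENDIX

### A.1 Notation

We write $\chi_A(x)=\prod_{i\in A}x_i$. The proof of Theorem 1 uses the following quantities.

| Symbol | Meaning |
|---|---|
| $\tau=1/M=\varepsilon\rho^d/W$ | correlation available to a greedy step |
| $m=\lceil3/\tau^2\rceil$ | number of greedy steps |
| $r=k+dm$ | bound on the number of attributes in use |
| $\alpha=\rho\tau^2/(32r)$ | grid width |
| $\Gamma=\{1,1-\alpha,1-2\alpha,\dots\}\cap[\rho,1]$ | grid of guesses |
| $q_i^*$ | smallest element of $\Gamma$ that is at least $\rho_i$ |
| $\mu_J,\ \widehat\mu_J$ | true and empirical law of $(\widetilde X_J,Y)$ |

For $q\in(0,1]^K$, let $\mathsf N_q$ be the linear operator on signed measures that flips each coordinate $i\in K$ independently with probability $(1-q_i)/2$. Let $\mathcal E$ be the event that
$$\|\widehat\mu_J-\mu_J\|_1\le\rho^r\tau^2/32\quad\text{for all } |J|\le r.$$
This event depends on the instance only through the observed distribution.

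For disjoint $K,R\subseteq[n]$, let $G=\mathbb E[Y\mid X_K,\widetilde X_R]$ and define
$$\Phi(K,R)=\mathbb E\big[(Y-G)^2\big]\in[0,1],\qquad \operatorname{Bayes}(K,R)=\frac{1-\mathbb E|G|}{2}.$$
These are the smallest squared loss and the smallest classification error attainable from $(X_K,\widetilde X_R)$. Both are nonincreasing in $R$.

### A.2 Proofs

We need two lemmas for the upper bound.

**Lemma 1.** *Assume $\mathcal E$. Let $K\subseteq J$, $|J|\le r$ and $q=q^*_K$. Then $\mathsf N_q^{-1}\widehat\mu_J$ is within $\ell_1$-distance $\tau^2/16$ of the law of $(X_K,\widetilde X_{J\setminus K},Y)$.*

*Proof.* On one coordinate, $\mathsf N_q$ is the matrix $\frac12\begin{pmatrix}1+q&1-q\\1-q&1+q\end{pmatrix}$. Multiplying two such matrices multiplies their parameters. The inverse therefore has parameter $1/q$, and its $\ell_1$ operator norm is $1/q$. Hence
$$\|\mathsf N_q^{-1}(\widehat\mu_J-\mu_J)\|_1\le\tau^2/32.$$

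Since $q_i\ge\rho_i$, the inversion removes only part of the noise. The measure $\mathsf N_q^{-1}\mu_J$ is the law of $(X_K,\widetilde X_{J\setminus K},Y)$ after each $i\in K$ has been flipped with probability $(1-\rho_i/q_i)/2\le\alpha/(2\rho)$. These flips change the law by at most $r\alpha/\rho=\tau^2/32$ in $\ell_1$. $\square$

Fix an instance and a polynomial $P$ as in Theorem 1, and let $S$ be the set of variables of $P$. Put $\mathrm{opt}=\operatorname{Error}(P)$ in case (a) and $\mathrm{opt}=0$ in case (b).

**Lemma 2.** *Let $K\subseteq S$ and $R\cap S=\emptyset$. If $\operatorname{Bayes}(K,R)>\mathrm{opt}+\varepsilon/2$, then some $T\subseteq S\setminus K$ with $|T|\le d$ satisfies $\Phi(K,R\cup T)\le\Phi(K,R)-\tau^2$.*

*Proof.* In case (a),
$$\mathbb E[(Y-G)P(X)]\ge\mathbb E[YP(X)]-\mathbb E|G|=2\operatorname{Bayes}(K,R)-2\,\mathrm{opt}>\varepsilon.$$
In case (b), we have $1-YG\ge0$, and so
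$$\mathbb E[(Y-G)P(X)]=\mathbb E[(1-YG)\,YP(X)]\ge1-\mathbb E|G|>\varepsilon.$$
In both cases, some monomial $\chi_A$ of $P$ has $|\mathbb E[(Y-G)\chi_A(X)]|\ge\varepsilon/W$.

Let $T=A\setminus K$ and $\psi=\chi_{A\cap K}(X)\chi_T(\widetilde X)=\chi_A(X)\chi_T(\xi)$. Because $T\cap R=\emptyset$, the vector $\xi_T$ is independent of $(X,Y,\widetilde X_R)$. Therefore
$$c:=\mathbb E[(Y-G)\psi]=\mathbb E[(Y-G)\chi_A(X)]\prod_{i\in T}\rho_i$$
satisfies $|c|\ge\tau$. The predictor $G+c\psi$ is a function of $(X_K,\widetilde X_{R\cup T})$, and its squared loss is $\Phi(K,R)-c^2$. $\square$

**Proof of Theorem 1:**

For a signed measure $\mu$ on pairs $(v,y)$, let $a_v$ and $b_v$ be the positive parts of $\mu(v,+1)$ and $\mu(v,-1)$. Define
$$\phi(\mu)=\sum_v\frac{4a_vb_v}{a_v+b_v},$$
with $0/0=0$. If $\mu$ is the law of $(X_K,\widetilde X_R,Y)$, then $\phi(\mu)=\Phi(K,R)$. Both partial derivatives of $4ab/(a+b)$ lie in $[0,4]$, so $\phi$ is $4$-Lipschitz with respect to $\ell_1$.

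*The algorithm.* We run the following procedure, starting from $K=\emptyset$. Its input is a set $K$ and a vector $q\in\Gamma^K$.

1. Set $R=\emptyset$. Repeat $m$ times: choose $T\subseteq[n]\setminus K$ with $|T|\le d$ that minimizes $\phi(\mathsf N_q^{-1}\widehat\mu_{K\cup R\cup T})$, and replace $R$ by $R\cup T$.
2. Let $J=K\cup R$. For every extension $q'\in\Gamma^J$ of $q$, output the hypothesis $h(x)=\arg\max_y(\mathsf N_{q'}^{-1}\widehat\mu_J)(x_J,y)$.
3. If $|K|<k$, call the procedure on $(K\cup\{i\},(q,q_i))$ for every $i\in R$ and $q_i\in\Gamma$.

*Correctness.* Assume $\mathcal E$. Say that a call is *correct* if $K\subseteq S$ and $q=q_K^*$. The first call is correct. Consider a correct call with $|K|$ as large as possible, and let $R$ be the set that it computes.

We claim that $R\cap S=\emptyset$. If $|K|=k$, then $K=S$, and $R$ avoids $K$ by construction. If $|K|<k$, an element of $R\cap S$ would lead to a larger correct call in Step 3.

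Suppose that $\operatorname{Bayes}(K,R)>\mathrm{opt}+\varepsilon/2$. The same then holds for all subsets of $R$, so Lemma 2 applies in every iteration of Step 1. By Lemma 1, each value of $\phi$ computed there is within $\tau^2/4$ of the corresponding value of $\Phi$. Every iteration thus lowers $\Phi$ by at least $\tau^2/2$. The total decrease is at least $3/2$, which is impossible. Hence
$$\operatorname{Bayes}(K,R)\le\mathrm{opt}+\varepsilon/2.$$

The vector $\widetilde X_R$ is obtained from $X_R$ with independent randomness, so $\operatorname{Bayes}(J,\emptyset)\le\operatorname{Bayes}(K,R)$. Take $q'=q_J^*$ in Step 2. By Lemma 1, the measure that defines $h$ is within $\tau^2/16$ of the law of $(X_J,Y)$. Whenever $h$ picks the less likely label at a point $x_J$, the difference between the two true masses at $x_J$ is at most the sum of their estimation errors. It follows that
$$\operatorname{Error}(h)\le\operatorname{Bayes}(J,\emptyset)+\tau^2/16\le\mathrm{opt}+\varepsilon.$$

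*Resources.* We have $r\le5kM^2$, $1/\rho\le M$ and $|\Gamma|\le1+160kM^5$. There are at most $2(r|\Gamma|)^k$ calls. Each evaluates $\phi$ at most $m(n+1)^d$ times and outputs at most $|\Gamma|^r$ truth tables on at most $r$ variables.

For $\mathcal E$ it suffices to estimate at most $2(2n+1)^r$ probabilities to within $2^{-r-6}\rho^r\tau^2$ each. By Hoeffding's inequality, $O\big((2/\rho)^{2r}\tau^{-4}r\log(2n/\delta)\big)$ examples achieve this with probability $1-\delta$. All stated bounds follow for a sufficiently large $C$. $\square$

In the remaining proofs, unused attributes are constant and free of noise. Entropies are measured in bits, except in the proof of Theorem 4, where we use nats.

**Proof of Theorem 2:**

Let $f\in\mathcal F$ have arity $k$. For each $i$, choose an input $v^i$ at which flipping argument $i$ changes $f$. Draw $I$ uniformly from $[k]$. Obtain $U$ from $v^I$ by replacing coordinate $I$ with a uniform sign, and put $Y=f(U)$. Independently, let $B$ contain each $i\in[k]$ with probability $\nu$.

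We define one instance for each $z\in\{1,2\}^k$, on attributes indexed by $[k]\times\{1,2\}$.

- Attribute $(i,z_i)$ equals $U_i$ and has noise rate $\nu$.
- Attribute $(i,3-z_i)$ equals $-U_i$ if $i\in B$ and $U_i$ otherwise. It has noise rate $0$.

All of these instances are realizable. In each of them the learner observes two independent $\nu$-noisy copies of $U$, so the observed distribution does not depend on $z$.

Fix $h$, and let $\mathcal Z$ be the set of $z$ for which $\operatorname{Error}(h)\le\varepsilon$. It suffices to show that $|\mathcal Z|<2^{3k/4}$. Assume otherwise, and draw $z$ uniformly from $\mathcal Z$.

Let $e(p)=H(z_I\mid I,T,z_T)$, where $T$ contains each $j\ne I$ independently with probability $p$. Order the coordinates by independent uniform times in $[0,1]$ and apply the chain rule. This gives
$$\int_0^1e(p)\,dp=\frac{H(z)}k\ge\frac34.$$
The function $e$ is nonincreasing and at most $1$. Hence $e(\nu)\ge e(1/2)\ge1/2$.

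Condition on the event $I\in B$, which has probability $\nu$, and put $T=B\setminus\{I\}$. The point $X$ is a function of $(I,T,z_T)$ and $\sigma=X_{(I,1)}$. Since $U_I$ is uniform, $\sigma$ is independent of $(I,T,z)$. Given $I$ and $\sigma$, the two values of $z_I$ correspond to the two values of $Y$.

So $h$ yields a guess of $z_I$ from $(I,T,z_T,\sigma)$ that is wrong exactly when $h(X)\ne Y$. The binary entropy of $1/10$ is less than $1/2$, so by Fano's inequality this guess is wrong with probability greater than $1/10$. The average error of $h$ over $\mathcal Z$ thus exceeds $\nu/10$, a contradiction. $\square$

**Proof of Theorem 3:**

Take an input with $s$ sensitive arguments, and fix the other arguments to their values at this input. We relabel the values of bits and labels as $0$ and $1$, so that the function is $0$ at $0\in\{0,1\}^s$ and $1$ at each unit vector. With probability $1/2$, let $U=0$ and $Y=0$. Otherwise let $U$ be the unit vector at a uniform position $I$, and let $Y=1$.

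We use $s$ blocks of $L$ attributes and define one instance for each $z\in[L]^s$. Attribute $(i,z_i)$ equals $U_i$ and has noise rate $\nu$. The other attributes of block $i$ are independent $\nu$-noisy copies of $U_i$ and have noise rate $0$. Again, all instances are realizable and produce the same observed distribution.

Fix $h$ and define $\mathcal Z$ as before. It suffices to show that $|\mathcal Z|<L^{s/2}$. Assume otherwise, and draw $z$ uniformly from $\mathcal Z$. Write $\mathbb P_y$ for the resulting law given $Y=y$. Write $x_i$ for block $i$ and $x_{-i}$ for the other blocks.

Let $\lambda_0=\mathrm{Ber}(\nu)^L$ and $\lambda_1=\mathrm{Ber}(1-\nu)^L$. Given $z$ and $U$, block $i$ has law $\lambda_{U_i}$ conditioned on position $z_i$ being equal to $U_i$. This event has probability $1-\nu$. Under $\mathbb P_0$, the law of $X$ given $z$ therefore has divergence $s\log_2\frac1{1-\nu}\le s$ from $\lambda_0^{\otimes s}$. The mutual information of $z$ and $X$ is at most this divergence, and hence
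$$\frac1s\sum_iH(z_i\mid X_{-i})\ge\frac{H(z\mid X)}s\ge\frac12\log_2L-1.\tag{1}$$

Let $p_i(\cdot\mid x_{-i})$ be the posterior of $z_i$ given $X_{-i}=x_{-i}$ under $\mathbb P_0$. The law of $(z,X_{-i})$ is the same under $\mathbb P_0$ as under $\mathbb P_1(\cdot\mid I=i)$. By (1) and Fano's inequality, a sample from $p_I$ differs from $z_I$ with probability at least $\frac12-\frac2{\log_2L}\ge\frac14$.

Let $V_i(x)$ be the mass that $p_i(\cdot\mid x_{-i})$ gives to the positions at which $x_i$ is $0$. Under $\mathbb P_1$, each position of block $I$ other than $z_I$ is $0$ with probability $\nu$. Thus $\mathbb E_1[V_I]\ge\nu/4$. Since $V_I\le1$, we get $\mathbb P_1[V_I\ge\nu/8]\ge\nu/8$.

Next, let $\Lambda(x)=\frac1s\sum_i\lambda_1(x_i)/\lambda_0(x_i)$. Under $\mathbb P_1$, the ratio for block $I$ is at most $\nu^{-L}\le s$, and each other ratio has mean $\nu/(1-\nu)\le1$. So $\mathbb E_1[\Lambda]\le2$. By Markov's inequality, the event
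$$\mathcal G=\{V_I\ge\nu/8,\ \Lambda\le32/\nu\}$$
has $\mathbb P_1[\mathcal G]\ge\nu/16$.

For every $i$ we have
$$\mathbb P_0(x)=\mathbb P_0(x_{-i})\frac{\lambda_0(x_i)V_i(x)}{1-\nu},\qquad \mathbb P_1(x\mid I=i)=\mathbb P_0(x_{-i})\frac{\lambda_1(x_i)(1-V_i(x))}{1-\nu}.$$
Summing over the $i$ with $V_i(x)\ge\nu/8$ gives $\mathbb P_1[\mathcal G,\,X=x]\le256\,\nu^{-2}\,\mathbb P_0(x)$. Consequently,
$$\frac\nu{16}\le\mathbb P_1[h(X)=0]+\frac{256}{\nu^2}\,\mathbb P_0[h(X)=1]\le\frac{512\,\varepsilon}{\nu^2}.$$
This contradicts $\varepsilon<\nu^3/2^{13}$. $\square$

**Proof of Theorem 4:**

Let $t=2^s$ and $N=\lceil10^4e^{t/5000}\rceil$.

*The instances.* By Hoeffding's inequality, a Hamming ball of radius $2s$ contains at most an $e^{-s}$ fraction of $\{0,1\}^{8s}$. We can therefore greedily choose $t$ words of length $8s$ with pairwise distances at least $2s$.

A *block* consists of $17sg$ positions. Of these, $sg$ form a set $B_0$. The others form groups of size $g$, indexed by $[8s]\times\{0,1\}$. For $a\in[t]$, let $B_a$ be the union of the $8s$ groups selected by the $a$-th word, and let $A_a=B_0\cup B_a$. Then
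$$\kappa:=\rho^{|B_0|}\le t^{-1},\qquad \lambda:=\rho^{|B_a|}\le t^{-2},\qquad \rho^{|B_a\setminus B_{a'}|}\le t^{-2}\quad(a\ne a').\tag{2}$$

The attributes are $s$ noise-free bits that encode an address $a\in[t]$, followed by $N$ blocks. The address and the label are independent and uniform. Put $\beta_{+1}=1$ and $\beta_{-1}=1/2$.

An instance is specified by sets of positions $C_1,\dots,C_N$. Given $(a,Y)$, the blocks are independent, and block $j$ has density
$$1+\beta_Y\,\rho^{|A_a\setminus C_j|}\,\chi_{A_a}$$
with respect to the uniform distribution. Its noise rate is $\nu$ on $C_j$ and $0$ elsewhere. After the noise, every block has density $1+\beta_Y\rho^{|A_a|}\chi_{A_a}$. So all instances produce the same observed distribution.

Suppose that some $C_j$ contains all positions. The classifier that evaluates $\chi_{A_a}$ on block $j$ reads $s+17sg\le k$ attributes. It never errs when $Y=+1$ and errs with probability $3/4$ when $Y=-1$. Its error is thus $3/8$.

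*A random instance.* We claim that for every $b\in\{1,\dots,10\}^t$ there is a random set $C\in\{\emptyset,B_1,\dots,B_t\}$ with
$$\mathbb E\big[\rho^{|B_a\setminus C|}\big]=v_a:=2^{b_a-12}/t\qquad\text{for all }a\in[t].\tag{3}$$
With $w_a=\Pr[C=B_a]$, condition (3) reads $(\mathrm{Id}+\Xi)w=v-\lambda\mathbf 1$. By (2), all entries of $\Xi$ have absolute value at most $t^{-2}$. The system therefore has a solution with $\|w\|_\infty\le1/(2t)$, and
$$\|w-v\|_\infty\le\lambda+\|w\|_\infty/t\le2t^{-2}.$$
Since $v_a\ge2^{-11}/t$ and $t\ge2^{12}$, we have $w\ge0$. Also $\sum_aw_a\le1/2$, and we put the remaining mass on $\emptyset$. This proves the claim.

Draw $b$ uniformly. Given $b$, draw $\mathbf C=(C_1,\dots,C_N)$ independently from this law. Draw $j^*\in[N]$ uniformly and independently. Our instance uses the sets $C_j$, except that block $j^*$ uses the set of all positions.

Fix a list of $\ell\le e^{t/5000}$ hypotheses, and let $\Pi$ be the first best hypothesis for this instance. It is a function of $(\mathbf C,j^*)$ and has entropy at most $t/5000$. We bound $\Pr[\Pi(X)\ne Y]$ from below by changing the law of $(\Pi,X,Y)$ three times, each time by at most $1/100$ in total variation.

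*Step 1: removing the special block.* We generate block $j^*$ with the set $C_{j^*}$, like any other block, and leave $\Pi$ unchanged.

Given $(b,\mathbf C,a,Y,\Pi)$, the index $j^*$ is uniform on a set $\Omega$. For fixed $\mathbf C$, these sets partition $[N]$ into at most $\ell$ parts, so $\mathbb E[1/|\Omega|]\le\ell/N$. The likelihood ratio of the old conditional law of $X$ to the new one is the average, over $j\in\Omega$, of the corresponding ratios for block $j$. Under the new law these ratios are independent, have mean $1$, and are at most $2/(1-\kappa)\le4$. Their average has variance at most $4/|\Omega|$. The change in total variation is therefore at most
$$\mathbb E\big[|\Omega|^{-1/2}\big]\le\sqrt{\ell/N}\le1/100.$$

*Step 2: making $X$ independent of $\Pi$ given $(b,a,Y)$.* Block $j$ now has density
$$(1-\kappa)+\kappa\big(1+\beta_Y\rho^{|B_a\setminus C_j|}\chi_{A_a}\big).$$
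So $X$ can be generated from $(a,Y,E,\mathbf C_E)$, where $E$ contains each $j$ independently with probability $\kappa$. The $C_j$ are independent given $b$. For a fixed set $E$, the chain rule thus gives
$$I(\Pi;\mathbf C_E\mid b)\le\sum_{j\in E}I(\Pi;C_j\mid b,C_1,\dots,C_{j-1}).$$
Averaging over $E$, we obtain $I(\Pi;X\mid b,a,Y)\le\kappa H(\Pi)\le1/5000$. By Pinsker's inequality, redrawing $X$ from its law given $(b,a,Y)$ changes the joint law by at most $1/100$. By (3), the blocks are then conditionally independent with density
$$1+\kappa\,\beta_Y\,2^{b_a-12}\,t^{-1}\chi_{A_a}.\tag{4}$$

*Step 3: making $b_a$ independent of $\Pi$.* The coordinates of $b$ are independent, so $I(\Pi;b_a\mid a)\le H(\Pi)/t\le1/5000$. Replacing $b_a$ in (4) with a fresh uniform element of $\{1,\dots,10\}$ costs at most another $1/100$.

After these steps, $\Pi$ is independent of $(X,Y)$, and $X$ depends on $Y$ only through $\beta_Y2^{b_a}$. The laws of this number for $Y=+1$ and $Y=-1$ have total variation distance $1/10$. Every classifier therefore has error at least $0.45$.

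In the original experiment, the best listed hypothesis thus has expected error at least $0.42$. So there is an instance in which its error exceeds $2/5$. $\square$

**Proof of Theorem 5:**

Fix $k-1$ attributes so that the function equals its remaining argument or the negation of it. By symmetry, assume the former. We define one instance for each of the other $n-k+1$ attributes $i$, and describe it on these attributes only.

The label is uniform and $X_i=Y$. With probability $1-\nu$, all other attributes equal $Y$ as well. Otherwise they are independent and uniform.

With probability $1/(1+\nu)$, the noise flips nothing. Otherwise it flips attribute $i$, and it flips each other attribute independently with probability $1/2$. Every attribute is thus flipped with probability at most $\nu$.

Given $Y=y$, the law of $\widetilde X$ is a mixture of three parts:

- the point $(y,\dots,y)$, with weight $\frac{1-\nu}{1+\nu}$;
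- the uniform distribution on $\{x:x_i=y\}$, with weight $\frac\nu{1+\nu}$;
- the uniform distribution on $\{x:x_i=-y\}$, with weight $\frac\nu{1+\nu}$.

The last two parts combine to the uniform distribution on the cube. Hence the observed distribution does not depend on $i$.

If $h$ has error at most $\nu/4$ in instance $i$, then it disagrees with $x_i$ on at most a quarter of the cube. Its Fourier coefficient at $\{i\}$ is then at least $1/2$. By Parseval's identity, this holds for at most four indices $i$. The list must therefore contain at least $(n-k+1)/4$ hypotheses. $\square$
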